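# Unavoidable Ties among Minimum-Volume Boxes Enclosing the Projections of a Higher-Dimensional Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many globally optimal solutions the problem of enclosing a projection of a convex set by a smallest box must have when the subspace of projection is allowed to vary. Every convex body in $R^n$, $n\ge 3$, has an orthogonal projection onto a plane with at least $n-1$ minimum-area enclosing rectangles. This number is exact, both for polytopes and for strictly convex bodies. For $3\le k\le n-1$, every convex body has a $k$-dimensional orthogonal projection with more than $\lfloor k/2\rfloor\lfloor (n-k)/2\rfloor$ minimum-volume enclosing boxes. For each fixed $k\ge2$, the unavoidable number of edge directions of optimal boxes is of exact order $n$. The exact number of boxes for $k\geq 3$ is left open.

**Keywords** global minimization, multiple optimal solutions, minimum-volume box, projection, characteristic class

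## 1 Introduction

Kuno [10] gave two global optimization methods for finding a minimum-area rectangle around the projection of a convex set $D\subset R^n$ onto a fixed plane. For a particular plane the solution may well be unique. Can $D$ be shaped so that it is unique for every plane? If not, how many ties is every $D$ bound to produce? We study these questions for orthogonal projections of convex bodies onto subspaces of any dimension $k$ with $2\le k\le n-1$, with boxes in place of rectangles.

For $k=2$ the answer is exactly $n-1$. For $k\ge3$ we show that more than $\lfloor k/2\rfloor\lfloor (n-k)/2\rfloor$ optimal boxes are unavoidable, which is about $n^2/16$ when $k$ is near $n/2$. Uniqueness for all subspaces turns out to be impossible, except perhaps for $(k,n)=(3,4)$ and $(7,8)$. For $k\geq3$ our upper bound matches the lower bound in order of growth only when edge directions are counted and $k$ is fixed.

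We have not found these questions in the literature. Freeman and Shapira [7], O'Rourke [13] and Campi, Gritzmann and Gronchi [6] describe how a single optimal box touches a polytope. Blagojević and Karasev [2] bound from below the number of critical cylinders over parallelotopes circumscribed about a body. Those cylinders need not share a subspace or a volume, whereas our boxes share both and are all globally optimal. The use of the Euler class to find special planar sections goes back to Gromov and Milman [12] and was developed by Makeev [11]. Burago, Ivanov and Tabachnikov [5] use it to find a plane in which the boundary meets a circle many times. They also show that the purely topological route to round sections fails for every odd $k\ge3$. Ties, by contrast, are forced by topology for odd and even $k$ alike.

Section 2 proves the lower bounds. Section 3 constructs a polytope and a strictly convex body attaining the planar bound, and then a smooth body with few optimal directions for any given $k$. Section 4 contains extensions and open questions.

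## 2 Projections with Many Minimum-Volume Boxes

### 2.1 Formulation of the problem

Let $D\subset R^n$ be a convex body, that is, a compact convex set with an interior point. Let $h(u)=\max\{u^tx\mid x\in D\}$ and $w(u)=h(u)+h(-u)$. Fix $k$ with $2\le k\le n-1$, and let $E$ be a $k$-dimensional linear subspace.

A *frame* of $E$ is an unordered set of $k$ mutually orthogonal lines through the origin in $E$. We call these lines its *axes*. Frames correspond one to one to the boxes in $E$ circumscribed about the orthogonal projection of $D$. The width of that projection along a unit vector $u\in E$ is $w(u)$, so the minimum-volume enclosing boxes are found by solving

$$
\mathrm P(E)\ \left|\ \begin{array}{ll}\text{minimize} & w(u_1)\,w(u_2)\cdots w(u_k)\\ \text{subject to} & u_1,\dots,u_k \text{ is an orthonormal basis of } E.\end{array}\right. \tag{2.1}
$$

For $k=2$ this is the problem of [10].

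Let $B(E)$ be the number of optimal frames, and let $L(E)$ be the number of lines that are axes of at least one optimal frame. Either may be infinite. The unavoidable numbers of boxes and of directions are

$$
\beta(k,n)=\min_D\,\sup_E B(E),\qquad \lambda(k,n)=\min_D\,\sup_E L(E). \tag{2.2}
$$

We write $H^*$ for Alexander–Spanier cohomology with rational coefficients. On manifolds it agrees with singular cohomology. The following facts about metrizable spaces will be used.

- **(F1)** A continuous surjection of compact spaces with contractible fibers induces an isomorphism on $H^*$ (the Vietoris–Begle theorem; Theorem 6.9.15 of [16]).
- **(F2)** A class that vanishes on a subset vanishes on some open neighborhood of that subset [17].
- **(F3)** A covering map $q$ with finitely many sheets is injective on $H^*$. Indeed, averaging over the sheets makes the constant sheaf $\mathbb Q$ a direct summand of $q_*\mathbb Q$.

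Let $V_{k,n}$ be the manifold of orthonormal $k$-tuples in $R^n$. Then $X_{k,n}=V_{k,n}/SO(k)$ is the manifold of oriented $k$-dimensional subspaces. Let $e$ and $p_1$ be the Euler class and the first Pontryagin class of its tautological bundle.

**Lemma 2.1** *Let $a=\lfloor k/2\rfloor$ and $b=\lfloor (n-k)/2\rfloor$.*

(i) *$e^{n-2}\ne0$ in $H^*(X_{2,n})$, and $p_1^{ab}\neq0$ in $H^*(X_{k,n})$.*

(ii) *For every finite subgroup $\Gamma$ of $SO(k)$, both $e$ and $p_1$ pull back to zero on $V_{k,n}/\Gamma$.*

**Proof** Part (i) is classical. The map $(u_1,u_2)\mapsto[u_1+iu_2]$ identifies $X_{2,n}$ with the smooth quadric in $\mathbb CP^{n-1}$, which has complex dimension $n-2$. Under this identification $e$ is the hyperplane class up to sign, so $e^{n-2}\neq0$.

The Pontryagin classes of the tautological bundle and its complement generate the subring

$$
\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_b]\big/\big((1+p_1+\dots+p_a)(1+\bar p_1+\dots+\bar p_b)=1\big)
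$$

of the cohomology of the unoriented Grassmannian (see [14]). This subring injects into $H^*(X_{k,n})$ by (F3). With degrees halved, it is the cohomology ring of the Grassmannian of complex $a$-planes in $\mathbb C^{a+b}$, which has complex dimension $ab$. There $p_1$ corresponds to a nonzero multiple of the Kähler class, so $p_1^{ab}\ne0$.

For (ii), the tautological bundle becomes trivial on $V_{k,n}$. Apply (F3) to $V_{k,n}\to V_{k,n}/\Gamma$. □

### 2.2 Cohomology classes annihilated by a finite-to-one map

As $E$ moves, optimal frames can appear, disappear and merge, so they do not form a covering space. The next theorem handles all these events at once. Its proof combines the simplicial resolution of a finite map (as in [8]) with the cup-product argument of Schwarz [15]. Both tools are standard, and we do not claim that the abstract statement is new.

**Theorem 2.2** *Let $\pi:A\to X$ be a continuous surjection of compact metric spaces, each fiber of which has at most $m$ points. If $c\in H^*(X)$ satisfies $\pi^*c=0$, then $c^m=0$.*

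**Proof** Let $Y$ be the set of Borel probability measures $\mu$ on $A$ whose image $\pi_*\mu$ is a point mass, and let $\rho(\mu)\in X$ be the location of that mass. In the weak topology $Y$ is compact and metrizable, and $\rho$ is a continuous surjection. The fiber $\rho^{-1}(x)$ is the simplex spanned by the finite set $\pi^{-1}(x)$. By (F1) it suffices to prove that $(\rho^*c)^m=0$.

Let $Y_j\subset Y$ consist of the measures with exactly $j$ atoms, so that $Y=Y_1\cup\dots\cup Y_m$. Put

$$
Z_j=\{(\mu,z)\in Y_j\times A\mid z\text{ is an atom of }\mu\}. \tag{2.3}
$$

We claim that the projection $q:Z_j\to Y_j$ is a $j$-sheeted covering. Given $\mu\in Y_j$, take disjoint open balls around its atoms. The mass of an open set is lower semicontinuous in the measure, so every measure close to $\mu$ gives positive mass to each ball. If that measure lies in $Y_j$, it has exactly one atom in each ball and no others. Since the balls can be taken arbitrarily small, these atoms depend continuously on the measure. This proves the claim.

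On $Z_j$ we have $\rho(q(\mu,z))=\pi(z)$. Thus $\rho\circ q$ factors through $\pi$, and $q^*\rho^*c=0$. By (F3), $\rho^*c$ vanishes on $Y_j$. By (F2), it vanishes on an open set $U_j\supset Y_j$, and hence comes from a class in $H^*(Y,U_j)$. The product of these $m$ relative classes lies in

$$
H^*(Y,\ U_1\cup\dots\cup U_m)=H^*(Y,Y)=0,
$$

and it maps to $(\rho^*c)^m$. □

### 2.3 Lower bounds on the numbers of boxes and directions

**Theorem 2.3** *Let $D\subset R^n$ be a convex body and $2\le k\le n-1$. There is a $k$-dimensional subspace $E$ with*

$$
B(E)\ \ge\ \begin{cases} n-1 & \text{if } k=2,\\[2pt] \lfloor k/2\rfloor\,\lfloor (n-k)/2\rfloor+1 & \text{if } k\ge3.\end{cases} \tag{2.4}
$$

**Proof** Let $\Gamma$ be the group of signed permutation matrices of order $k$ with determinant one. A point of $V_{k,n}/\Gamma$ is an oriented subspace together with one of its frames. The objective function of (2.1) is continuous on this space. Its minimum over a fiber of the bundle $V_{k,n}/\Gamma\to X_{k,n}$ depends continuously on the base point. Therefore

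$$
A=\{(E,F)\in V_{k,n}/\Gamma\mid F\text{ is optimal for }\mathrm P(E)\} \tag{2.5}
$$

is compact. It maps onto $X_{k,n}$, and the fiber over $E$ has $B(E)$ points.

Suppose that $B(E)\le m$ for every $E$. By Lemma 2.1 (ii), $e$ and $p_1$ pull back to zero on $A$. Theorem 2.2 gives $e^m=0$ and $p_1^m=0$. By Lemma 2.1 (i), we must have $m>ab$, and also $m>n-2$ when $k=2$. □

**Corollary 2.4** *Let $2\le k\le n-1$ and $(k,n)\ne(3,4),(7,8)$. No convex body in $R^n$ has a unique minimum-volume enclosing box in each of its $k$-dimensional orthogonal projections.*

**Proof** For $k\le n-2$ this follows from (2.4). Let $k=n-1$, so that $X_{k,n}=S^{n-1}$, and suppose that $B(E)=1$ for all $E$. Then $A\to S^{n-1}$ is a continuous bijection of compact spaces, and its inverse is a section of $V_{k,n}/\Gamma$. The sphere is simply connected, so the section lifts to $V_{k,n}$. Thus $S^{n-1}$ is parallelizable, which for $n\ge3$ requires $n=4$ or $n=8$ [4,9]. □

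Different boxes can share axes, so a linear bound on the number of directions needs its own argument.

**Theorem 2.5** *Let $D\subset R^n$ be a convex body and $2\le k\le n-1$. There is a $k$-dimensional subspace $E$ with $L(E)\ge n-k+1$.*

**Proof** Fix a subspace $W$ of dimension $k-2$. The oriented planes $\Pi\subset W^\perp$ form a copy of $X_{2,n-k+2}$. Let $T_\Pi$ be the orthogonal projection onto $\Pi$.

Every orthonormal basis $u_1,\dots,u_k$ of $\Pi\oplus W$ satisfies $\sum_i\|T_\Pi u_i\|^2=2$. Hence some optimal axis of $\mathrm P(\Pi\oplus W)$ is spanned by a unit vector $u$ with

$$
\|T_\Pi u\|^2\ge 2/k. \tag{2.6}
$$

Let $A'$ be the set of pairs consisting of a plane $\Pi$ and the line spanned by $T_\Pi u$, where $u$ runs over all such vectors. Since (2.5) is compact and (2.6) is a closed condition, $A'$ is a compact subset of $V_{2,n-k+2}/\{\pm I\}$. It maps onto $X_{2,n-k+2}$, and the fiber over $\Pi$ has at most $L(\Pi\oplus W)$ points.

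If $L(E)\le m$ for all $E$, then Lemma 2.1 (ii) and Theorem 2.2 give $e^m=0$ on $X_{2,n-k+2}$. Lemma 2.1 (i) then gives $m>n-k$. □

## 3 Convex Sets with Few Minimum-Volume Boxes

### 3.1 Planar projections of a polytope

Call a circumscribed rectangle *flush* with an edge of a polygon if one of its sides contains that edge. We recall the theorem of Freeman and Shapira [7], with a short proof.

**Lemma 3.1** *Every minimum-area rectangle enclosing a convex polygon is flush with an edge. In particular, a centrally symmetric polygon with $2r$ vertices has at most $r$ such rectangles.*

**Proof** On an open interval of angles $\theta$ at which no edge is flush, the four contact vertices do not change. There the logarithm of the area has the form $\log\cos(\theta-\alpha)+\log\cos(\theta-\alpha')+\text{const}$. This function is strictly concave and has no local minimum. For the second statement, each pair of opposite edges is flush with exactly one circumscribed rectangle. □

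It follows that the cube in $R^n$ has $B(E)\le n$ for every plane $E$. To save one more rectangle, we use a flat, skew bipyramid over a cube of one dimension less. Let $C=[-1,1]^{n-1}\times\{0\}$ and

$$
D_\delta=\operatorname{conv}(C\cup\{p,-p\}),\qquad p=(a_1,\dots,a_{n-1},\delta),\qquad a_j=\frac{j}{2n}. \tag{3.1}
$$

**Theorem 3.2** *Let $n\ge3$. If $\delta>0$ is sufficiently small, then every orthogonal projection of $D_\delta$ onto a plane has at most $n-1$ minimum-area enclosing rectangles.*

**Proof** All constants implied by $O(\cdot)$ depend only on $n$. Let $T$ be the orthogonal projection onto a plane $E$, and let $g_1,\dots,g_n$ be the images of the standard basis vectors. Put

$$
Z=TC,\qquad q=Tp=\sum_{j<n}a_jg_j+\delta g_n,\qquad S=TD_\delta=\operatorname{conv}(Z\cup\{q,-q\}).
$$

The zonotope $Z$ has at most $2(n-1)$ vertices, so $S$ has at most $2n$.

Suppose that $S$ has at least $n$ optimal rectangles. By Lemma 3.1:

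- $Z$ has exactly $2(n-1)$ vertices, and all of them are vertices of $S$;
- $q$ lies outside $Z$ and is a vertex of $S$;
- every edge of $S$ is flush with an optimal rectangle.

*Step 1: $S$ is thin.* Since $q\notin Z$, there is a unit vector $v\in E$ with $v^tq>\sigma$, where $\sigma=\sum_{j<n}|v^tg_j|$. On the other hand, $v^tq\le\sigma/2+\delta$. Hence $\sigma<2\delta$ and $v^tq<2\delta$.

Choose orthonormal coordinates $(x,y)$ in $E$ with the $y$-axis along $v$, and write $g_j=(x_j,y_j)$. Then $|y|\le2\delta$ on $S$. Because $T$ is an orthogonal projection,

$$
\sum_{j\le n} x_j^2=\sum_{j\le n} y_j^2=1,\qquad x_n^2+y_n^2\le1 .
$$

Together with $\sum_{j<n}y_j^2<4\delta^2$, this gives $|x_n|<2\delta$. Therefore $R=\sum_{j<n}|x_j|$ lies between $1/2$ and $\sqrt n$ for small $\delta$. The abscissa of $q$ is

$$
x_q=\sum_{j<n}a_jx_j+O(\delta^2). \tag{3.2}
$$

Thus $|x_q|<R$, and $R$ is the maximum of $|x|$ on $S$.

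*Step 2: optimal rectangles are nearly horizontal.* Let $\xi(\theta)=(\cos\theta,\sin\theta)$ and $\eta(\theta)=(-\sin\theta,\cos\theta)$ for $|\theta|\le\pi/4$. Let $\psi(\theta)$ and $\varphi(\theta)$ be the values of the support function of $S$ at $\xi(\theta)$ and $\eta(\theta)$. The rectangle of angle $\theta$ has area $4\varphi(\theta)\psi(\theta)$. For small $\delta$,

$$
\varphi(0)\psi(0)\le2\delta R,\qquad \psi(\theta)\ge R/2,\qquad \varphi(\theta)\ge R|\sin\theta|-2\delta .
$$

Hence an optimal angle satisfies $\varphi(\theta)\le4\delta$, and all optimal angles lie in an interval $I$ of length $O(\delta)$ around zero.

For $(x,y)\in S$, the function $x\cos\theta+y\sin\theta$ has derivative $O(\delta)$ on $I$. So $\psi$ has Lipschitz constant $O(\delta)$ on $I$, and $\psi=R+O(\delta^2)$ there. If $\theta$ and $\theta'$ are both optimal, equality of the two areas gives

$$
|\varphi(\theta)-\varphi(\theta')|=\frac{\varphi(\theta')}{\psi(\theta)}\,|\psi(\theta')-\psi(\theta)|=O(\delta^2)\,|\theta-\theta'|. \tag{3.3}
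$$

*Step 3: every vertex $(x,y)$ of $S$ has $x$ within $O(\delta^2)$ of $-R$, $0$ or $R$.* The outer normals of the two edges at the vertex have the form $\pm\xi(\theta)$ or $\pm\eta(\theta)$ with $\theta$ optimal. There are three cases.

(a) One normal is $\pm\xi(\theta)$. Then $|x\cos\theta+y\sin\theta|=\psi(\theta)$, so $|x|=R+O(\delta^2)$.

(b) The normals are $\eta(\theta)$ and $\eta(\theta')$, or the negatives of both, with $\theta\ne\theta'$. By the mean value theorem, for some $\theta''\in I$,
$$
|\varphi(\theta)-\varphi(\theta')|=|x\cos\theta''+y\sin\theta''|\,|\theta-\theta'| .
$$
Comparing with (3.3) gives $x=O(\delta^2)$.

(c) The normals are $\eta(\theta)$ and $-\eta(\theta')$. They are linearly independent, and their second coordinates have opposite signs. So the normal cone at the vertex contains a nonzero horizontal vector, and $|x|=R$.

*Step 4: the vertex $q$ violates Step 3.* Since $Z$ has $2(n-1)$ vertices, each $2g_j$ with $j<n$ is an edge vector of $Z$. It is therefore a difference of two vertices of $S$. By Step 3, $|x_j|$ is within $O(\delta^2)$ of $0$, $R/2$ or $R$.

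These numbers sum to $R$. For small $\delta$, either one of them is near $R$ or two of them are near $R/2$, and the others are $O(\delta^2)$. By (3.2), $|x_q|/R$ is then within $O(\delta^2)$ of a number of the form

$$
a_j,\qquad (a_i+a_j)/2\qquad\text{or}\qquad |a_i-a_j|/2\qquad(i\ne j).
$$

All these numbers lie in $[1/(4n),\,1/2]$. For small $\delta$ this contradicts Step 3. □

### 3.2 Planar projections of a nonlinear convex set

**Theorem 3.3** *Let $n\ge3$, and let $D$ be the strictly convex body with support function $h=Q^{1/(2n-2)}$, where*

$$
Q(u)=u_1^{2n-2}+n^{n-1}\sum_{j=2}^n u_j^{2n-2}. \tag{3.4}
$$

*Every orthogonal projection of $D$ onto a plane has at most $n-1$ minimum-area enclosing rectangles.*

**Proof** The function $h$ is a norm that is differentiable away from the origin, so it supports a strictly convex body. Parametrize the unit circle of a plane $E$ by $u_j(\theta)=r_j\cos(\theta-\alpha_j)$. Here $r_j$ is the length of the projection of the $j$th basis vector, so $r_j\le1$ and $\sum_jr_j^2=2$.

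Put $f(\theta)=Q(u(\theta))$. The optimal angles are the minimum points of $f(\theta)f(\theta+\pi/2)$. This product is a trigonometric polynomial of degree at most $4n-4$ with period $\pi/2$, and so has degree at most $n-1$ in $4\theta$. Unless it is constant, it has at most $n-1$ minimum points per period. Indeed, after the minimum value is subtracted, each such point is a zero of multiplicity at least two.

Suppose that the product is constant. Then $f$ is invertible among the Laurent polynomials in $e^{i\theta}$, so it is a monomial. Being real, it is constant.

Let $c_1=r_1^{2n-2}$, and let $c_j=(nr_j^2)^{n-1}$ for $j\ge2$. The coefficient of $e^{2il\theta}$ in $\cos^{2n-2}\theta$ is nonzero for $|l|\le n-1$. The constancy of $f$ therefore means that

$$
\sum_{j=1}^nc_je^{2il\alpha_j}=0,\qquad 1\le|l|\le n-1. \tag{3.5}
$$

Consider the square matrix with entries $\sqrt{c_j}\,e^{2il\alpha_j}$, where $0\le l\le n-1$ and $1\le j\le n$. By (3.5) its rows are orthogonal, and they have equal length. It is thus a multiple of a unitary matrix, and its columns also have equal length. Hence all $c_j$ are equal, that is, $r_j^2=r_1^2/n$ for $j\ge2$. This gives

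$$
2=\sum_jr_j^2=r_1^2\Big(1+\frac{n-1}{n}\Big)<2,
$$

a contradiction. □

### 3.3 Projections of higher dimension

For general $k$ we use a dimension count. The idea of bounding the number of minimizers by the number of parameters, through the singular set of a concave value function, is that of Bernard and Contreras [1]. We work with semialgebraic sets, and use their standard stratification and dimension properties (Chapters 2 and 9 of [3]).

**Theorem 3.4** *Let $2\le k\le n-1$ and $d=k(n-k)$. There is a centrally symmetric convex body in $R^n$, with smooth boundary and positive curvature, that has the following property. For every $k$-dimensional subspace $E$, some $d+1$ or fewer optimal frames of $\mathrm P(E)$ together contain all optimal axes. In particular, $L(E)\le k(d+1)$.*

**Proof** Let $s=k(d+2)$, and let $\phi=(\phi_1,\dots,\phi_N)$ be a basis of the forms of degree $2s$ on $R^n$. For a frame $F$ spanned by unit vectors $u_1,\dots,u_k$, and for $\tau\in R^N$, put

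$$
v(F)=\sum_{i=1}^k\phi(u_i)\in R^N,\qquad \Phi(E,\tau)=\min\{\tau^tv(F)\mid F\text{ is a frame of }E\}. \tag{3.6}
$$

Let $\Sigma$ be the set of pairs $(E,\tau)$ for which the vectors $v(F)$ of the minimizing frames have an affine hull of dimension at least $d+1$. Identify each subspace with its projection matrix. Then $\Phi$ and $\Sigma$ are semialgebraic, and $E$ ranges over a set of dimension $d$.

We claim that each slice $\Sigma_E=\{\tau\mid(E,\tau)\in\Sigma\}$ has dimension at most $N-d-1$. Otherwise it contains a smooth submanifold $M$ of dimension $N-d$ on which $\Phi(E,\cdot)$ is smooth. Take $\tau\in M$ and a frame $F$ that is minimizing for $\tau$. The function

$$
\tau'\mapsto(\tau')^tv(F)-\Phi(E,\tau')
$$

is nonnegative on $M$ and vanishes at $\tau$, so its differential along $M$ vanishes there. Hence the vectors $v(F)$ of all minimizing frames have the same projection onto the tangent space of $M$ at $\tau$. Their affine hull has dimension at most $d$, contrary to $\tau\in\Sigma_E$.

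It follows that $\dim\Sigma\le N-1$. So there is a $\tau$, as small as we please, that belongs to no slice $\Sigma_E$. For small $\tau$ the even function

$$
h(u)=\|u\|\exp\big(\tau^t\phi(u/\|u\|)\big)
$$

is close to $1$ in the $C^2$ norm on the unit sphere. It is therefore the support function of a smooth, centrally symmetric body with positive curvature. The box with frame $F$ has volume $2^k\exp(\tau^tv(F))$, so the optimal frames of $\mathrm P(E)$ are exactly the minimizing frames in (3.6).

Fix $E$ and choose optimal frames $F_1,F_2,\dots$ for as long as possible, each having an axis $\ell_j$ that belongs to none of its predecessors. Suppose that $d+2$ frames are chosen. Together they have at most $s$ axes.

For each $j$ there is a form of degree $2s$ that is nonzero on $\ell_j$ and vanishes on all the other axes. To obtain it, multiply the squares of linear forms, each vanishing on one of the other axes but not on $\ell_j$, by a power of $\|u\|^2$. The coefficient vector of this form is orthogonal to $v(F_1),\dots,v(F_{j-1})$ but not to $v(F_j)$.

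Thus $v(F_1),\dots,v(F_{d+2})$ are linearly independent, and $(E,\tau)\in\Sigma$. This is a contradiction, so the choice stops after at most $d+1$ frames. □

Theorems 2.3, 2.5 and 3.2–3.4 combine as follows.

**Corollary 3.5** *For $n\ge3$,*

$$
\beta(2,n)=n-1 .
$$

*The value is the same if $D$ is required to be a polytope, or to be strictly convex. For $2\le k\le n-1$,*

$$
\beta(k,n)>\Big\lfloor \frac k2\Big\rfloor\Big\lfloor \frac{n-k}2\Big\rfloor,\qquad n-k+1\le\lambda(k,n)\le k^2(n-k)+k .
$$

*In particular, $\lambda(k,n)$ is of exact order $n$ for each fixed $k\ge2$.* □

## 4 Remarks

Section 2 uses only the continuity of the objective function on the space of frames. Its lower bounds therefore hold also for rectangles of minimum perimeter, for boxes of minimum surface area, and for any other continuous criterion.

If arbitrary linear maps of $R^n$ onto $R^2$ are admitted in place of orthogonal projections, the unavoidable number of minimum-area rectangles is exactly $n$. The cube gives the upper bound, by Lemma 3.1. For the lower bound, associate with a unit vector $z\in\mathbb C^n$ the map $T_zx=\sum_jx_jz_j\in\mathbb C=R^2$. Multiplying $z$ by $e^{i\theta}$ rotates $T_zD$. Let $A\subset S^{2n-1}/\{\pm1,\pm i\}$ consist of the classes of those $z$ for which the axis-parallel rectangle around $T_zD$ is optimal. Then $A$ is compact and maps onto $\mathbb CP^{n-1}$, and its fibers count the optimal rectangles. The hyperplane class $c$ vanishes on $A$ by (F3), while $c^{n-1}\ne0$. By Theorem 2.2, some fiber has at least $n$ points. The corresponding map has rank two, since a segment has only one optimal frame.

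Two questions remain. The first is whether $\beta(k,n)$ is of order $k(n-k)$ for $3\le k\le n-2$. Theorem 3.4 does not settle this, because further optimal boxes might be assembled from the same axes. It gives only $\beta(k,n)=O(n^k)$ for fixed $k$. For $k=3$ one can say more. A frame is determined by two of its axes, and orthogonal pairs of lines in $R^3$ are point–line incidences in the projective plane. The Szemerédi–Trotter theorem [18] thus places $\beta(3,n)$ between $\lfloor(n-1)/2\rfloor$ and $O(n^{4/3})$.

The second question concerns the exceptions in Corollary 2.4. We do not know whether some convex body in $R^4$ or $R^8$ has a unique minimum-volume box in each of its hyperplane projections.
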